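\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\InSec}{\mathbf{InSec}}
\newcommand{\st}{\mathit{ST}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nq}{\mathit{Nq}}
\newcommand{\out}{\mathit{Out}}
\newcommand{\corr}{\mathit{Corr}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simple Proof of the Lower Bound on Black-Box Steganography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dedi\'c, Itkis, Reyzin and Russell proved that, if pseudorandom functions
exist, a sufficiently secure and reliable black-box stegosystem needs, on
some channel, a number of samples exponential in its rate to send a random
message.  Their theorem requires security only against efficient adversaries,
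and covers every alphabet size $S$ and every min-entropy $\log_2 H$ with $H<S$
a positive integer.  Its proof rests on a truthful pseudorandom
implementation of huge random sets.  We give a short, self-contained proof
of the same theorem, with slightly better bounds.  Our channel comes from
a three-line card shuffle.  We do not need it to look like a uniformly random
set, but only to have two properties, each proved by a short induction.
\end{abstract}

\section{Introduction}

A stegosystem lets two parties exchange a secret \emph{hiddentext} while
appearing to hold an ordinary conversation.  A standard way to hide $w$ bits
in a document is to keep drawing ordinary documents until a keyed function
of one of them equals those bits.  This takes about $2^w$ draws.
Dedi\'c, Itkis, Reyzin and Russell~\cite{DIRR09} showed that a sender who can
learn about ordinary documents only by drawing them cannot, in general, do
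much better.  This paper gives a simpler proof of their lower bound.

\subsection{Model}
The setting is that of Hopper, Langford and von Ahn~\cite{HLvA02}, in the
form used in~\cite{DIRR09}.  Ordinary communication is described by a
\emph{channel}.  A \emph{black-box} sender knows the alphabet and the
min-entropy of the channel and may ask an oracle for samples.  The adversary,
who tries to tell encoded hiddentexts from ordinary communication, may be
designed for the particular channel, but must be fast and have a short
description.

This last restriction is what makes the lower bound delicate.  The hard
channel must have a short description that allows the adversary to recognize
its support.  It must have the promised min-entropy without exception.  And
its samples must not help the sender guess other elements of the support.

\subsection{Our Contribution}
We reprove the main lower bound, Theorem~2 of~\cite{DIRR09}, for its whole
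range of parameters.  Fix a pseudorandom function family with $n$-bit seeds,
an alphabet of size $S$, and a positive integer $H<S$.
Theorem~\ref{theorem-main} states that, for any black-box stegosystem that
encodes $lw$ bits in $l$ documents, there is a channel of min-entropy
$\log_2 H$ on which the number $q$ of samples used for a uniformly random
hiddentext satisfies
\[
 \Pr[q\le N]\le\left(\frac{Ne}{l2^w}\right)^l+\rho+
 \frac{S}{S-H}\left(\epsilon+\iota+2^{-n}\right)
 \qquad\mbox{for all } N\ge0\,.
\]
Here $\rho$ is the unreliability of the stegosystem on that channel,
$\epsilon$ is its insecurity there against efficient adversaries, and $\iota$
is the insecurity of the pseudorandom functions against distinguishers whose
running time is polynomial in $n$ and in that of the encoder.

The proof in~\cite{DIRR09} first treats channels whose supports are uniformly
random $H$-element sets.  It then imitates these sets pseudorandomly, and
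transfers the bound by means of two distinguishers.  The imitation is the
difficult step.  It adapts the interval-sum construction of Goldreich,
Goldwasser and Nussboim~\cite{GGN03}, which involves sampling hypergeometric
distributions with exponentially large parameters; the outcome is stated
without proof as Claim~1 of~\cite{DIRR09}.

We show that there is no need to imitate a uniformly random set.  All that is
needed of the random support $D$ is the one-sided inequality
\begin{equation}\label{eq-guess}
 \Pr[x\in D\mid Q\subseteq D]\le \frac HS+2^{-n}
 \qquad\mbox{whenever $x\notin Q$ and $\Pr[Q\subseteq D]>0$}\,.
\end{equation}
We obtain $D$ from $\{0,\dots,H-1\}$ by a fixed sequence of swaps, each
performed or skipped on the toss of a fair coin.  Swaps do not change the size
of a set, so the min-entropy is automatically right.  The inequality of
arithmetic and geometric means shows that conditioning on $Q\subseteq D$
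cannot make $x\in D$ more likely.  So~(\ref{eq-guess}) reduces to following a
\emph{single} element through the swaps, and its distribution can be written
down explicitly.  One distinguisher then completes the argument, with no
separate theorem for unbounded adversaries.  The proof invokes no outside
results.

\subsection{Related Work}

\paragraph{Lower Bounds.}
Hopper~\cite[Section 6.2]{Hop04} proved an exponential bound for a restricted
class of stegosystems that work block by block.  The general bound is due
to~\cite{DIRR09}, which is the work closest to ours.  We keep three of its
ideas: distinguishing outputs that were sampled from those that were not,
counting the former (our Lemma~\ref{lemma-count} is essentially its Lemma~1),
and giving the adversary the seed of the channel.  Berndt and
Li\'skiewicz~\cite{BL18} also pass from random to pseudorandom channels, to
prove a different impossibility result about public-key steganography.

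\paragraph{Shuffles.}
Our permutation is the swap-or-not shuffle of Hoang, Morris and
Rogaway~\cite{HMR12}, with the random round keys replaced by the constants
$0,1,3,7,\dots$.  Its action on one card resembles that of the familiar
butterfly network on a deck whose size is a power of two (see~\cite{JJL22}
for swap networks that make each card exactly uniform).  One could instead
replace~\cite{GGN03} in the original proof by a pseudorandom permutation that
stays secure when its whole domain is queried, but this only moves the
difficulty.  The construction of~\cite{GP07} again samples hypergeometric
distributions, and those of~\cite{RY13,MR14} add a recursion on top of the
many-card mixing theorem of~\cite{HMR12}.  We neither claim nor use that our
permutation is pseudorandom.

\paragraph{Negative Correlation.}
Lemma~\ref{lemma-negative} is a discrete-time case of Andjel's inequality for
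the symmetric exclusion process~\cite{And88}, and also follows from the
theory of Borcea, Br\"and\'en and Liggett~\cite[Section 4]{BBL09}.  We claim
no novelty for it, and include a direct proof.  Our contribution is to use it,
together with the fixed-key shuffle, in place of a pseudorandom implementation
of uniformly random sets.

\section{Definitions}
\label{section-definitions}

We follow~\cite{DIRR09}.  Logarithms are to base 2.

\subsection{Steganography}

\paragraph*{The Channel.}
\emph{Documents} are elements of $\Sigma=\{0,\dots,S-1\}$.  A channel $\CC$
assigns a distribution on $\Sigma$ to each \emph{history} in $\Sigma^*$.  Its
sampling oracle answers a history with an independent draw from that
distribution.  Its min-entropy is the least value of $-\log p$, where $p$
ranges over the probabilities of documents after histories that can occur.

We need only \emph{flat} channels.  Such a channel is given by sets
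$D_1,D_2,\ldots\subseteq\Sigma$ of the same size $H$: after any history of
length $i-1$, the next document is uniform on $D_i$.  Its min-entropy is
$\log H$.  We call a query with a history of length $i-1$ a query \emph{at
position $i$}.

\paragraph*{The Stegosystem.}
A \emph{black-box stegosystem} $\st(\kappa)$ consists of probabilistic
polynomial-time algorithms $\SE$ and $\SD$ that share a random key
$K\in\{0,1\}^\kappa$.  Given a hiddentext $m$, a history, and the sampling
oracle, the encoder $\SE$ produces a \emph{stegotext}
$t_1\dots t_l\in\Sigma^l$, where $l$ depends on $m$ only through its length.
It may query the oracle adaptively, on any histories.  The \emph{rate} is
$w=|m|/l$.  The decoder $\SD$ gets the stegotext and the history, but no
oracle.  The \emph{unreliability} on $\CC$ is the probability that $\SD$ fails
to return $m$, maximized over histories and over hiddentexts of the given
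length.

\paragraph*{The Adversary.}
An adversary may sample from the channel, and may submit hiddentexts and
histories to a challenge oracle.  This oracle either always runs $\SE$ under a
random key, or always continues the history with the corresponding number of
draws from the channel.  The adversary's \emph{advantage} is the absolute
difference between its probabilities of outputting 1 in the two cases.  The
\emph{insecurity} $\InSec^{\mathrm{SS}}_{\st(\kappa),\CC}(t,d,k,\lambda)$ is
the largest advantage of an adversary with expected running time $t$ and
description size $d$ that makes an expected $k$ challenge queries of total
length $\lambda$.

\subsection{Pseudorandom Functions}
Fix a family $\F=\{F_\omega\}$ of functions from strings to bits, evaluated
by a polynomial-time algorithm~\cite{GGM86}.  (If the outputs are longer, use
the first bit.)  We write $\InSec^{\mathrm{PRF}}_{\F(n)}(t,d,k)$ for the
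largest advantage in distinguishing $F_\omega$, for uniform
$\omega\in\{0,1\}^n$, from a uniformly random function, over algorithms with
expected running time $t$, description size $d$, and an expected $k$ queries.

\paragraph*{Accounting.}
We count resources as Theorem~2 of~\cite{DIRR09} and its proof do.  The
numerical parameters $S,H,l,w,n,\kappa$ are available to all algorithms and
are not charged to their descriptions.  Polynomials and constants may depend
on the algorithm that evaluates $\F$.  The encoder's running time $\tau$ is at
least $\log S$, the time to write one document.  Finally, the adversary's
running time counts its own steps.\footnote{If the work of the challenge
oracle is charged as well, as in Definition~2 of~\cite{DIRR09}, then $\tau$
must be added to the adversary's time bound, both in their theorem and in
ours.}

\section{The Lower Bound}

Fix a stegosystem with description size $\delta$ and running time $\tau$ that
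encodes $lw$ bits in $l$ documents.  Fix also positive integers $n$ and $H<S$,
and put $R=S/(S-H)$.

The whole proof concerns one experiment on a flat channel.  Choose $K$ and
$m\in\{0,1\}^{lw}$ uniformly, run $\SE$ with the empty history to get
$t_1\dots t_l$, and run $\SD$ on the result.  Let $q$ be the number of queries
made by $\SE$, and let $Q_i$ be the set of answers it received at position
$i$.  We name three events:
\begin{itemize}
\item $\corr$: the decoder returns $m$;
\item $\nq$: some document was not obtained by a query, i.e.,
  $t_i\notin Q_i$ for some $i$;
\item $\out$: some document is outside the support, i.e.,
  $t_i\notin D_i$ for some $i$.
\end{itemize}

An encoder that takes few samples has two options.  It can output only what
it has sampled, but then it can express few hiddentexts
(Section~\ref{section-count}).  Or it can guess a new document.  On the
channel of Section~\ref{section-channel}, a guess misses the support with
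probability at least about $1/R$ (Section~\ref{section-guess}), and an
adversary who holds the seed notices the miss (Section~\ref{section-main}).

\subsection{Few Samples Encode Few Hiddentexts}
\label{section-count}

We begin with the counting argument of~\cite{DIRR09}.

\begin{lemma}\label{lemma-count}
On every flat channel and for every integer $N\ge0$,
\[
 \Pr[\,q\le N\wedge\overline{\nq}\wedge\corr\,]
 \le\binom Nl2^{-lw}\le\left(\frac{Ne}{l2^w}\right)^l .
\]
\end{lemma}

\begin{proof}
Draw all the oracle's answers in advance, letting $s_{i,j}$ be the answer to
the $j$th query at position $i$.  Fix these answers, the key, and the
decoder's coins; $m$ is still uniform.  If $q\le N$ and $\nq$ does not occur,
then the stegotext is $s_{1,j_1}\dots s_{l,j_l}$ for some positive integers
with $j_1+\dots+j_l\le N$.  Such a tuple is determined by its partial sums,
which form an $l$-element subset of $\{1,\dots,N\}$.  These stegotexts
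therefore decode to at most $\binom Nl$ hiddentexts, and $\corr$ requires $m$
to be one of them.  The second inequality holds because
$\binom Nl\le N^l/l!$ and $e^l\ge l^l/l!$.
\end{proof}

\subsection{The Shuffled Channel}
\label{section-channel}

Let $r=n+\lceil\log S\rceil$, and let $g$ be any function from (encodings of)
triples of integers to bits.  For each position $i$, define
$\pi_i:\Sigma\to\Sigma$ as follows.

\begin{center}
\begin{minipage}{3.4in}
\begin{tabbing}
123\=123\=\kill
{\bf Procedure $\pi_i(x)$}:\\
\>\texttt{for} $j\gets0$ \texttt{to} $r$:\\
\>\>$y\gets(2^j-1-x)\bmod S$\\
\>\>\texttt{if} $g(i,j,\max(x,y))=1$ \texttt{then} $x\gets y$\\
\>\texttt{output} $x$
\end{tabbing}
\end{minipage}
\end{center}

In round $j$, the reflection $x\mapsto2^j-1-x$ modulo $S$ splits $\Sigma$ into
pairs and fixed points, and each pair is swapped or not according to its own
bit of $g$.  Every round is thus its own inverse.  Hence $\pi_i$ is a
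permutation, and running the rounds in the opposite order computes
$\pi_i^{-1}$.  Let $\CC_g$ be the flat channel with
\[
 D_i=\pi_i(\{0,\dots,H-1\})\,.
\]
For \emph{every} $g$, this channel has min-entropy exactly $\log H$.  To
sample from $D_i$, apply $\pi_i$ to a uniform element of $\{0,\dots,H-1\}$.
To test whether $x\in D_i$, check whether $\pi_i^{-1}(x)<H$.  Each operation
calls $g$ just $r+1$ times.

In the rest of this subsection, $g$ is uniformly random.  The sets $D_i$ are
then independent, since they depend on disjoint sets of values of $g$.  The
next two lemmas together show that each of them satisfies~(\ref{eq-guess}).

\begin{lemma}\label{lemma-single}
No document is noticeably more likely than average to be in the support.
More precisely, $\Pr[x\in D_i]\le H/S+2^{-n}$ for every $x\in\Sigma$.
\end{lemma}

\begin{proof}
Follow one input $a$ through the procedure.  Each round reads a new value of
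$g$, and so reflects the current value with probability $1/2$, independently
of the past.  We claim that the value after round $j$ is distributed as
\[
 (\pm a+U_j)\bmod S\,,
\]
where the sign is uniform and $U_j$ is independent of it and uniform on
$\{0,\dots,2^j-1\}$.  This holds for $j=0$, where the reflection is
$x\mapsto-x$.  Round $j\ge1$ either keeps $\pm a+U_{j-1}$ or turns it into
$\mp a+(2^j-1-U_{j-1})$.  The offset is uniform on the lower half of
$\{0,\dots,2^j-1\}$ in the first case and on the upper half in the second.  In
both cases the sign is uniform and independent of the offset.  This proves the
claim.

A residue class modulo $S$ contains at most $2^r/S+1$ of the values of $U_r$,
so $\Pr[\pi_i(a)=x]\le1/S+2^{-r}$.  Now sum over $a\in\{0,\dots,H-1\}$ and use
$H2^{-r}\le2^{-n}$.
\end{proof}

\begin{lemma}\label{lemma-negative}
Known elements of the support make no other document more likely to be in it.
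More precisely, for every $Q\subseteq\Sigma$ and $x\in\Sigma\setminus Q$,
\[
 \Pr[Q\cup\{x\}\subseteq D_i]\le\Pr[Q\subseteq D_i]\,\Pr[x\in D_i]\,.
\]
\end{lemma}

\begin{proof}
Carry out the swaps of each round one at a time.  Then $D_i$ arises from a
fixed set by a fixed sequence of transpositions, each applied independently
with probability $1/2$.  For a fixed set, the two sides are equal.  So suppose
that a random set $D$ satisfies the inequality for all $Q$ and $x$, and let
$D'$ result from applying a transposition $\sigma$ to it with probability
$1/2$.  It suffices to prove the inequality for $D'$.

Write $P(X)=\Pr[X\subseteq D]$, so that
$\Pr[X\subseteq D']=(P(X)+P(\sigma X))/2$.  Put $T=Q\cup\{x\}$ and
\[
 a=P(Q),\qquad a'=P(\sigma Q),\qquad b=P(\{x\}),\qquad b'=P(\{\sigma x\})\,.
\]
We know that $P(T)\le ab$ and $P(\sigma T)\le a'b'$, and we must show that
\[
 \frac{P(T)+P(\sigma T)}2\le\frac{a+a'}2\cdot\frac{b+b'}2\,.
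\]
If $\sigma Q=Q$ or $\sigma x=x$, then $a=a'$ or $b=b'$.  The right side then
equals $(ab+a'b')/2$, and we are done.  Otherwise $\sigma$ exchanges $x$ with
an element of $Q$, so $\sigma T=T$.  The left side is then
\[
 \sqrt{P(T)P(\sigma T)}\le\sqrt{aa'}\,\sqrt{bb'}
 \le\frac{a+a'}2\cdot\frac{b+b'}2\,.\qedhere
\]
\end{proof}

\subsection{Encoders That Guess Often Miss the Support}
\label{section-guess}

We now take $g=F_\omega$.  An encoder whose guesses did noticeably better
than~(\ref{eq-guess}) allows would distinguish $F_\omega$ from a random
function.

\begin{lemma}\label{lemma-guess}
There is a seed $\omega\in\{0,1\}^n$ such that, on the channel
$\CC_{F_\omega}$,
\[
 \Pr[\nq]\le R\left(\Pr[\out]+\iota+2^{-n}\right).
\]
Here $\iota=\InSec^{\mathrm{PRF}}_{\F(n)}(p_1(\tau,n),\delta+c_1,p_1(\tau,n))$
for a polynomial $p_1$ and a constant $c_1$ that do not depend on the
stegosystem or the parameters.
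\end{lemma}

\begin{proof}
Consider the following distinguisher $A$ with oracle $g$.  It runs the encoder
as in the experiment, answering its queries with samples from $\CC_g$.
\begin{itemize}
\item If $\nq$ occurs, $A$ takes the least $i$ with $t_i\notin Q_i$, and
  accepts if and only if $t_i\in D_i$.
\item Otherwise, $A$ accepts with probability $H/S$.
\end{itemize}
Its description is that of $\SE$ plus a constant.  It draws bits of $K$ and
$m$ as they are read, and it produces at most $\tau$ samples and makes at most
one membership test, all at positions at most $\tau+1$.  Its uniform choices
from $\{0,\dots,H-1\}$ and $\Sigma$ are made exactly, by rejection sampling.
Since $r\le n+\tau$, its expected time and number of queries are bounded by a
polynomial $p_1(\tau,n)$.

Let $g$ be uniformly random, and condition on the encoder's view: $K$, $m$,
its coins, and the sequence of answers.  The view determines $q$, the sets
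$Q_k$, and the stegotext.  Given $g$, $K$, $m$ and the coins, that sequence of
answers has probability $H^{-q}$ if $Q_k\subseteq D_k$ for all $k$, and
probability 0 otherwise.  By Bayes' rule, conditioning $g$ on the view is
therefore the same as conditioning it on these inclusions.  Because the $D_k$
are independent, a view in which $\nq$ occurs leads to acceptance with
probability
\[
 \Pr[t_i\in D_i\mid Q_i\subseteq D_i]\le H/S+2^{-n}\,,
\]
by Lemmas~\ref{lemma-single} and~\ref{lemma-negative} (here $i$, $t_i$ and
$Q_i$ are constants fixed by the view).  Any other view leads to acceptance
with probability $H/S$.  So $A$ accepts a random function with probability at
most $H/S+2^{-n}$.

It follows that $A$ accepts $F_\omega$ with probability at most
$H/S+2^{-n}+\iota$ on average over $\omega$, and hence for some particular
$\omega$.  Fix that seed.  Since $A$ accepts whenever $\nq$ occurs and $\out$
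does not,
\[
 \frac HS+2^{-n}+\iota
 \ \ge\ \frac HS\left(1-\Pr[\nq]\right)+\Pr[\nq]-\Pr[\out]
 \ =\ \frac HS+\frac{\Pr[\nq]}R-\Pr[\out]\,.
\]
Rearranging gives the lemma.
\end{proof}

\subsection{Lower Bound Against Efficient Adversaries}
\label{section-main}

It remains to express Lemmas~\ref{lemma-count} and~\ref{lemma-guess} in terms
of reliability and security.

\begin{theorem}\label{theorem-main}
Fix a function family $\F$ as in Section~\ref{section-definitions}.  There are
polynomials $p_1,p_2$ and constants $c_1,c_2$ for which the following holds.
Let $\st(\kappa)$ be a black-box stegosystem for the alphabet
$\{0,\dots,S-1\}$, with description size $\delta$ and running time $\tau$,
that encodes $lw$ bits in $l$ documents.  Let $n$ and $H<S$ be positive
integers, and let $R=S/(S-H)$.  Then there is a flat channel $\CC$ of
min-entropy $\log H$ on which the number $q$ of queries made to encode a
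uniformly random $lw$-bit hiddentext satisfies
\[
 \Pr[q\le N]\le\left(\frac{Ne}{l2^w}\right)^l+\gamma
 \quad\mbox{for all $N\ge0$,}\qquad\mbox{and}\qquad
 \frac{\mathrm{E}[q]}l\ge\frac{2^w}e\left(\frac l{l+1}-\gamma\right).
\]
Here $\gamma=\rho+R(\epsilon+\iota+2^{-n})$, where $\rho$ is the unreliability
of $\st(\kappa)$ on $\CC$ and
\begin{align*}
 \epsilon&=\InSec^{\mathrm{SS}}_{\st(\kappa),\CC}
            (p_2(n,\log S,l),\,n+c_2,\,1,\,lw)\,,\\
 \iota&=\InSec^{\mathrm{PRF}}_{\F(n)}
            (p_1(\tau,n),\,\delta+c_1,\,p_1(\tau,n))\,.
\end{align*}
\end{theorem}

Theorem~2 of~\cite{DIRR09} has the larger quantity
$\rho+R\epsilon+(R+1)(\iota+\tau2^{-n})$ in place of $\gamma$, and $1/2$ in
place of $l/(l+1)$.  It therefore follows from Theorem~\ref{theorem-main}.

\begin{proof}
Let $\CC=\CC_{F_\omega}$, with $\omega$ given by Lemma~\ref{lemma-guess}.

We may assume that $w\le n+\log S$.  Indeed, with its key and coins fixed, the
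decoder has at most $S^l$ possible outputs in the experiment, so
$1-\rho\le\Pr[\corr]\le(S/2^w)^l$.  If $w>n+\log S$, this gives
$\gamma\ge\rho+2^{-n}\ge1$, and both bounds are trivial.

Consider the adversary that has $\omega$ in its description, submits one
random $lw$-bit hiddentext with the empty history, and outputs 1 if and only
if, for some $i$, the $i$th document of the reply is not in $D_i$.  Its
description size is $n+c_2$.  It draws $lw\le l(n+\log S)$ bits and makes $l$
membership tests, so its running time is bounded by a polynomial
$p_2(n,\log S,l)$.  It never outputs 1 on draws from the channel, and it
outputs 1 with probability $\Pr[\out]$ on the encoder's reply.  Hence
$\Pr[\out]\le\epsilon$.  By Lemmas~\ref{lemma-count} and~\ref{lemma-guess},
for every integer $N\ge0$,
\[
 \Pr[q\le N]\le
 \Pr[\,q\le N\wedge\overline{\nq}\wedge\corr\,]
   +\Pr[\overline{\corr}]+\Pr[\nq]
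 \le\left(\frac{Ne}{l2^w}\right)^l+\gamma\,.
\]
The bound extends to real $N$ because $q$ is an integer.  Finally, with
$L=l2^w/e$,
\[
 \mathrm{E}[q]\ge\int_0^L\Pr[q>N]\,dN
 \ge\int_0^L\left(1-\gamma-(N/L)^l\right)dN
 =L\left(\frac l{l+1}-\gamma\right).\qedhere
\]
\end{proof}

\paragraph{Discussion.}
The hard channel is of the same kind as in~\cite{DIRR09}.  It depends only on
the length of the history, it is exactly uniform on exactly $H$ documents at
each position, and its $n$-bit seed permits efficient sampling and membership
testing.  Inequality~(\ref{eq-guess}) places no limit on the size of $Q$,
which is why the argument applies even when the alphabet is small, or $H$ is
close to $S$, or the encoder sees most of the support.

The bound for adversaries that are given a membership oracle for the support
(Theorem~1 of~\cite{DIRR09}) was not needed above, but the same argument
proves it.  Let the $D_i$ be independent uniformly random $H$-element sets.
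Then the left side of~(\ref{eq-guess}) equals $(H-|Q|)/(S-|Q|)\le H/S$.
Averaging over channels instead of seeds in Lemma~\ref{lemma-guess} yields a
channel with $\Pr[\nq]\le R\Pr[\out]$.  Both bounds of
Theorem~\ref{theorem-main} follow with $\gamma=\rho+R\epsilon$, where
$\epsilon$ is now the insecurity against such adversaries.

\end{document}
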